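\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}

\title{Decoding a stationary quadratic mean field game\\ by the Cauchy data of its density: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoding a mean field game means recovering the costs of its agents from observations of their equilibria. We give a short proof of the stationary identifiability theorem of Liu, Lo and Zhang. It concerns a quadratic game on a bounded Lipschitz domain of dimension at least three, whose running cost is entire in the density and vanishes along some equilibrium with nonnegative density. The Cauchy data of the density determine the cost in the domain, and the density of that equilibrium is determined once its boundary conditions and normalization are specified. The proof rests on one observation: for small positive boundary densities, the equilibrium whose density has the largest normal derivative comes from the minimal solution of a scalar equation. We linearize that equation once. No implicit function theorem, high order linearized system, or Carleman estimate for a system is needed. Time-dependent games are not treated.
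\end{abstract}

\section{Introduction}

\subsection{Mathematical Setup}

Mean field games (MFGs), introduced in \cite{HMC,LL}, describe Nash equilibria of very many small agents. An equilibrium consists of the value function $v$ of a typical agent and the density $m$ of the population. For unit diffusion and a quadratic Hamiltonian, the stationary equilibria solve
\begin{equation}\label{eq:MFG}
\begin{cases}
-\Delta v+\frac12|\nabla v|^2=F(x,m) & \text{in }\Omega,\\
-\Delta m-\nabla\cdot(m\nabla v)=0 & \text{in }\Omega,\\
v=f,\quad m=g & \text{on }\Sigma:=\p\Omega.
\end{cases}
\end{equation}
Here $\Omega\subset\R^n$ is a bounded connected Lipschitz domain and $F$ is the running cost. An observer who sees only the population, and only at the boundary, collects the Cauchy set
\begin{equation}\label{eq:Cauchy}
\mathcal C_F:=\big\{(m|_\Sigma,\p_\nu m):\ (v,m)\text{ solves \eqref{eq:MFG} for some }f,g\big\},
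\end{equation}
where $\nu$ is the outer normal. As in \cite{LLZ}, the total mass is not constrained and the boundary values of $v$ are not recorded. The question is whether $\mathcal C_F$ determines $F$.

The first main theorem of Liu, Lo and Zhang \cite[Theorem 2.6]{LLZ} says that it does when $n\ge3$ and $F$ is entire in $m$ and vanishes along an unknown equilibrium density $m_0$. It also identifies $m_0$, for which the boundary conditions of this equilibrium must be specified. This is the result proved here, as Theorem \ref{thm:main}. The same paper has a separate statement on time-dependent games \cite[Theorem 2.9]{LLZ}, which we neither use nor prove.

\subsection{Technical Developments and Discussion}

Analytic costs in MFGs are usually recovered by high order linearization; see \cite{LMZ,DLZ,LiuLo}, and the monograph \cite{Book}, whose Section 4.1 returns to the present problem. The argument in \cite{LLZ} first applies the implicit function theorem to the system in H\"older spaces and derives linearized systems of every order. It finds the first Taylor coefficient of $F$ from exponentially growing solutions of an equation with drift and an approximation lemma. For the other coefficients it appeals to a unique continuation principle for coupled systems, based on a Carleman estimate.

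Two steps of that argument need further justification. First, it compares linearized solutions of two games with equal Cauchy data, but \eqref{eq:Cauchy} does not say which equilibria correspond to each other. Second, the continuation principle \cite[Theorem 6.1]{LLZ} is applied to systems with different sources, and Cauchy data do not determine a source. For example, at a constant state and for $\chi\in C_c^\infty(\Omega)$, the pair $(\chi,-m_0\chi)$ has zero Cauchy data and solves the linearized system with source $-\Delta\chi+m_0\,\p_mF(x,m_0)\chi$ in the first equation.

We avoid the linearized systems altogether and work with the scalar equation
\begin{equation}\label{eq:scalar}
\Delta u=a(x,u)\quad\text{in }\Omega,\qquad a(x,z):=\tfrac12\,z\,F(x,z^2).
\end{equation}
The proof has three steps.
\begin{enumerate}[label=(\roman*)]
\item For every equilibrium with positive density, $\sqrt m$ is a supersolution of \eqref{eq:scalar}. Hence the largest normal derivatives in $\mathcal C_F$ are those produced by the minimal solutions of \eqref{eq:scalar}.
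\item The minimal solution with constant boundary value $t$ increases with $t$. This is enough to linearize around it for almost every $t$.
\item The linearized equation determines $\p_za$ along these solutions. This gives $a$ up to a translation, and $a(x,0)=0$ forces the translation to vanish.
\end{enumerate}

The tools are classical. For equilibria with $\nabla m+m\nabla v=0$, the substitution $m=u^2$ is the Hopf--Cole transformation for MFGs \cite{LL,Cirant}. Minimal solutions are built by monotone iteration \cite{Sattinger}, and step (ii) is in the spirit of Struwe's monotonicity trick \cite{Struwe}. Linearizing once around a family of solutions is the method of Isakov \cite{Isakov} and Isakov and Sylvester \cite{IS}. The translation in (iii) is the gauge observed by Sun \cite{Sun}; see \cite{LiLin} for ways to break it. The closest scalar result is that of Johansson, Nurminen and Salo \cite{JNS}. They recover a general nonlinearity near a solution, up to this gauge, from the Cauchy data of the scalar equation and an a priori bound on the matching solutions. The linear step is the theorem of Sylvester and Uhlmann \cite{SU}, and we include its proof by H\"ahner's Fourier series \cite{Hahner}. Our contribution is the extremal description (i) and its combination with (ii). Only textbook facts are used without proof.

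Section \ref{sec:prelim} relates \eqref{eq:MFG} to \eqref{eq:scalar} and states the theorem. Sections \ref{sec:forward}, \ref{sec:lin} and \ref{sec:stat} carry out steps (i), (ii) and (iii).

\section{Preliminaries}\label{sec:prelim}

\subsection{A preliminary result}

Fix $R$ with $\overline\Omega\subset\{|x|<R\}$. A solution of \eqref{eq:MFG} is a real distributional solution with $v,m\in H^1(\Omega)\cap L^\infty(\Omega)$. Infima and suprema are essential ones. For continuous $F$, the equations show that $v$ and $m$ belong to
\[
\X:=\{w\in H^1(\Omega)\cap L^\infty(\Omega):\ \Delta w\in L^1(\Omega)\}.
\]
The normal derivative of $w\in\X$ is the functional
\begin{equation}\label{eq:normal}
\langle\p_\nu w,\eta\rangle:=\int_\Omega(\nabla w\cdot\nabla\eta+\eta\,\Delta w)\,dx,\qquad \eta\in H^1(\Omega)\cap L^\infty(\Omega),
\end{equation}
which depends only on $\eta|_\Sigma$. Such functionals are ordered by testing with $\eta\ge0$. If $w\in H^1(\Omega)$ and $\Delta w\in L^2(\Omega)$, we use \eqref{eq:normal} for all $\eta\in H^1(\Omega)$. For $w\in\X$ and smooth $\Phi$, testing with $\Phi'(w)\eta$ gives the usual chain rules for $\Delta\Phi(w)$ and $\p_\nu\Phi(w)$.

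A \emph{supersolution} of \eqref{eq:scalar} will mean a function $u\in\X$ with $u\ge0$ and $\Delta u\le a(x,u)$.

\begin{lemma}\label{lem:sqrt}
Let $F$ be real and continuous on $\overline\Omega\times\R$.
\begin{enumerate}[label=(\alph*)]
\item If $(v,m)$ solves \eqref{eq:MFG} and $\inf_\Sigma m>0$, then $\inf_\Omega m>0$, and $u=\sqrt m$ satisfies
\begin{equation}\label{eq:defect}
\Delta u=a(x,u)-\tfrac14\,u\,|\nabla(v+\log m)|^2.
\end{equation}
In particular, $u$ is a supersolution.
\item If $u\in\X$ solves \eqref{eq:scalar} and $\inf_\Omega u>0$, then $(v,m)=(-2\log u,u^2)$ solves \eqref{eq:MFG}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The second equation of \eqref{eq:MFG} can be written as
\begin{equation}\label{eq:rho}
\nabla\cdot(e^{-v}\nabla\rho)=0,\qquad \rho:=me^{v},
\end{equation}
so $\inf_\Omega m>0$ by the weak maximum principle. With $\ell=\log m$, the two equations read
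\[
\Delta v=\tfrac12|\nabla v|^2-F(x,m),\qquad
\Delta\ell=-|\nabla\ell|^2-\nabla\ell\cdot\nabla v-\Delta v.
\]
Therefore $\Delta u/u=\frac12\Delta\ell+\frac14|\nabla\ell|^2=\frac12F(x,m)-\frac14|\nabla\ell+\nabla v|^2$.

(b) Here $-\Delta v+\frac12|\nabla v|^2=2\Delta u/u=F(x,m)$ and $\nabla m+m\nabla v=0$.
\end{proof}

\subsection{Admissible class}

We use the costs of \cite[Definition 2.5]{LLZ}. The condition $F(x,m_0)=0$, which is part of that definition, is listed in the theorem instead.

\begin{definition}
We write $F\in\mathcal B$ if $z\mapsto F(\cdot,z)$ is holomorphic from $\C$ to $C^{2+\alpha}(\R^n)$ for some $\alpha\in(0,1)$, and $F(x,z)$ is real for real $z$.
\end{definition}

For such $F$, the function $a(x,z)$ is entire in $z$ and $a(x,0)=0$. Each $\p_z^ka$ is continuous on $\overline\Omega\times\C$.

\subsection{Main unique identifiability result}

\begin{theorem}\label{thm:main}
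Let $n\ge3$. For $i=1,2$, let $F_i\in\mathcal B$, and let $(v_{0,i},m_{0,i})$ solve \eqref{eq:MFG} with $F=F_i$, where the density $m_{0,i}\ge0$ satisfies $F_i(x,m_{0,i}(x))=0$ in $\Omega$. If $\mathcal C_{F_1}=\mathcal C_{F_2}$, then
\[
F_1=F_2\quad\text{on }\overline\Omega\times\C.
\]
Moreover, $m_{0,1}=m_{0,2}$ if the two states are specified in either of the following ways:
\begin{itemize}
\item[(D)] they solve \eqref{eq:MFG} with the same $f$ and $g$;
\item[(N)] they satisfy $\p_\nu v_{0,i}=0$ and $m_{0,i}=e^{-v_{0,i}}\big/\int_\Omega e^{-v_{0,i}}\,dx$.
\end{itemize}
\end{theorem}

\begin{remark}
The statement in \cite{LLZ} takes the states to be solutions of \eqref{eq:MFG}, which can be read as (D). Its proof begins by choosing them as in (N); see \cite[(5.2)]{LLZ}. We cover both readings. Some specification is necessary, since for $F=0$ every pair of positive constants is a state.
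\end{remark}

\begin{remark}
The class of solutions allowed in \eqref{eq:Cauchy} can be narrowed without changing the proof, as long as it contains the pairs $(-2\log u^\gamma,(u^\gamma)^2)$ from Section \ref{sec:forward}. Thus one may require $m\ge0$ or $m>0$. If $\Sigma$ is of class $C^{2+\alpha}$, one may also require $v,m\in C^{2+\alpha}(\overline\Omega)$, by elliptic regularity.
\end{remark}

\section{Minimal solutions of the forward problem}\label{sec:forward}

In this section and the next, $n\ge3$ and $(F,v_0,m_0)$ is either of the triples in Theorem \ref{thm:main}. Since $F(x,m_0)=0$, the first equation of \eqref{eq:MFG} says that
\begin{equation}\label{eq:harm}
\phi:=e^{-v_0/2}\quad\text{is harmonic in }\Omega.
\end{equation}

\begin{lemma}\label{lem:barrier}
There is a supersolution $\bar u$ with $c:=\inf_\Omega\bar u>0$.
\end{lemma}

\begin{proof}
If $\inf m_0>0$, as always happens under (N), take $\bar u=\sqrt{m_0}$.

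Suppose that $\inf m_0=0$, and let $\rho=m_0e^{v_0}$ and $0<\varepsilon<1$. The pair $(v_0,m_0+\varepsilon^2e^{-v_0})$ solves \eqref{eq:MFG} with zero cost. Put $r=(m_0+\varepsilon^2e^{-v_0})^{1/2}$. By \eqref{eq:defect} for the zero cost and by $F(x,m_0)=0$, respectively,
\[
-\Delta r\ge c_1|\nabla\rho|^2,\qquad |a(x,z)|\le C\varepsilon\,r(x)^2\quad\text{for }r(x)\le z\le r(x)+\varepsilon,
\]
with $c_1,C>0$ independent of $\varepsilon$. Let $\theta\ge0$ be the Newtonian potential of
\[
\mu_\varepsilon:=\big(Cr^2-c_1|\nabla\rho|^2/\varepsilon\big)_+\mathbf 1_\Omega,
\]
so that $-\Delta\theta=\mu_\varepsilon$. The functions $\mu_\varepsilon$ are uniformly bounded and tend to $0$ almost everywhere as $\varepsilon\to0$. This is clear if $m_0\equiv0$. Otherwise $\rho$ is nonconstant. It is real analytic, because $\phi\rho$ is harmonic by \eqref{eq:rho} and \eqref{eq:harm}, and so $\nabla\rho\ne0$ almost everywhere. By H\"older's inequality, $\theta\le1$ for small $\varepsilon$. Then $\bar u=r+\varepsilon\theta$ satisfies $\Delta\bar u\le-C\varepsilon r^2\le a(x,\bar u)$.
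\end{proof}

Let $N=\sup\bar u$, choose $M>0$ with $|\p_za|\le M$ on $\overline\Omega\times[0,N]$, and set
\[
\delta:=e^{-2R\sqrt M},\qquad \mathcal G:=\{\gamma\in C^\infty(\R^n;\R):\ 0<\gamma<c\text{ on }\Sigma\}.
\]

\begin{lemma}\label{lem:min}
For each $\gamma\in\mathcal G$ there is a solution $u^\gamma\in\X$ of \eqref{eq:scalar} with trace $\gamma$ such that:
\begin{enumerate}[label=(\alph*)]
\item $u^\gamma\le u$ for every supersolution $u$ with $u\ge\gamma$ on $\Sigma$; in particular $u^\gamma\le N$;
\item $u^\gamma\ge\delta\min_\Sigma\gamma$, and $u^{\gamma'}-u^\gamma\ge\delta\min_\Sigma(\gamma'-\gamma)$ if $\gamma'\in\mathcal G$ and $\gamma'\ge\gamma$ on $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $b(x,z)=Mz-a(x,z)$ is nondecreasing in $z\in[0,N]$ and vanishes at $z=0$. Starting from $u_0=0$, solve
\[
(M-\Delta)u_{k+1}=b(x,u_k)\ \text{ in }\Omega,\qquad u_{k+1}=\gamma\ \text{ on }\Sigma.
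\]
The weak maximum principle gives $0\le u_k\le u_{k+1}\le\bar u$ by induction. So $u_k$ converges in $L^2$, and then in $H^1$ by the equation, to a solution $u^\gamma$.

(a) We have $u_0\le u$. Suppose that $u_k\le u$. On the set where $u_{k+1}>u$ we have $0\le u_k\le u\le N$, and hence
\[
(M-\Delta)(u_{k+1}-u)\le b(x,u_k)-b(x,u)\le0.
\]
Testing with $(u_{k+1}-u)_+\in H^1_0\cap L^\infty$ gives $u_{k+1}\le u$. Now let $k\to\infty$.

(b) By (a), $u^\gamma\le u^{\gamma'}$. Thus both $w=u^\gamma$ and $w=u^{\gamma'}-u^\gamma$ satisfy $(M-\Delta)w\ge0$. The maximum principle gives $w\ge(\min_\Sigma w)\,e^{\sqrt M(x_1-R)}\ge\delta\min_\Sigma w$.
\end{proof}

The next lemma reads the Cauchy data of $u^\gamma$ off the set $\mathcal C_F$.

\begin{lemma}\label{lem:max}
For $\gamma\in\mathcal G$, the set $\{j:(\gamma^2|_\Sigma,j)\in\mathcal C_F\}$ has the greatest element $2\gamma\,\p_\nu u^\gamma$.
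\end{lemma}

\begin{proof}
This element belongs to the set by Lemma \ref{lem:sqrt}(b). Let $(v,m)$ be any solution of \eqref{eq:MFG} with $m=\gamma^2$ on $\Sigma$. By Lemmas \ref{lem:sqrt}(a) and \ref{lem:min}(a), the function $w=\sqrt m-u^\gamma$ is nonnegative and has zero trace. Since $\p_\nu m=2\gamma\,\p_\nu\sqrt m$, it suffices to show that $\p_\nu w\le0$.

For classical solutions this is immediate. In general, $\Delta w\le a(x,\sqrt m)-a(x,u^\gamma)\le Cw$ for some $C>0$. The function $\chi=(1-w/\varepsilon)_+$ has trace $1$ and satisfies $\nabla w\cdot\nabla\chi\le0$ and $\chi w\le\varepsilon$. So for $0\le\eta\in H^1\cap L^\infty$,
\[
\langle\p_\nu w,\eta\rangle=\langle\p_\nu w,\chi\eta\rangle
\le\int_{\{w<\varepsilon\}}|\nabla w||\nabla\eta|\,dx+C\varepsilon\int_\Omega\eta\,dx.
\]
The right side tends to $0$ with $\varepsilon$, because $\nabla w=0$ almost everywhere on $\{w=0\}$.
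\end{proof}

\section{First order linearization}\label{sec:lin}

Consider the constant boundary values $t\in(0,c)$. By Lemma \ref{lem:min}(b), the function
\[
J(t):=\int_\Omega u^t\,dx
\]
is increasing. By Lebesgue's theorem it has a finite derivative at almost every $t$.

\begin{lemma}\label{lem:lin}
Let $J$ be differentiable at $t$, let $h\in C^\infty(\R^n;\R)$, and put $w_\varepsilon=(u^{t+\varepsilon h}-u^t)/\varepsilon$. Every sequence $\varepsilon\downarrow0$ has a subsequence along which $w_\varepsilon$ converges weakly in $H^1(\Omega)$ to some $w$, and
\begin{equation}\label{eq:chain}
\frac{\p_z^ka(\cdot,u^{t+\varepsilon h})-\p_z^ka(\cdot,u^t)}{\varepsilon}\longrightarrow\p_z^{k+1}a(\cdot,u^t)\,w\quad\text{in }L^2(\Omega)\text{ for all }k\ge0.
\end{equation}
The limit satisfies
\begin{equation}\label{eq:lin}
\Delta w=\p_za(x,u^t)\,w\ \text{ in }\Omega,\qquad w=h\ \text{ on }\Sigma,
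\end{equation}
and $\langle\p_\nu w_\varepsilon,\eta\rangle\to\langle\p_\nu w,\eta\rangle$ for all $\eta\in H^1(\Omega)$.
\end{lemma}

\begin{proof}
Let $L=\max_\Sigma|h|$. By monotonicity, $\varepsilon|w_\varepsilon|\le u^{t+L\varepsilon}-u^{t-L\varepsilon}$ for small $\varepsilon$. As $J'(t)$ exists, $w_\varepsilon$ is bounded in $L^1$. Also $|\Delta w_\varepsilon|\le M|w_\varepsilon|$, so testing with $w_\varepsilon-h\in H^1_0$ gives
\[
\|w_\varepsilon\|_{H^1}\le C(1+\|w_\varepsilon\|_{L^2}).
\]
The Sobolev and H\"older inequalities give $\|w_\varepsilon\|_{L^2}\le\beta\|w_\varepsilon\|_{H^1}+C_\beta\|w_\varepsilon\|_{L^1}$ for any $\beta>0$. Hence $w_\varepsilon$ is bounded in $H^1$, and a subsequence converges weakly in $H^1$, in $L^2$ and almost everywhere.

The quotient in \eqref{eq:chain} equals $w_\varepsilon\int_0^1\p_z^{k+1}a(\cdot,u^t+s\varepsilon w_\varepsilon)\,ds$. The integral is uniformly bounded and converges almost everywhere to $\p_z^{k+1}a(\cdot,u^t)$, which proves \eqref{eq:chain}. For $k=0$ the quotient is $\Delta w_\varepsilon$. This gives \eqref{eq:lin} and, by \eqref{eq:normal}, the last assertion.
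\end{proof}

\section{Stationary MFG}\label{sec:stat}

\subsection{Exponentially growing solutions of the linearized equation}

Both parts of the next lemma are classical, and (b) is a form of the Sylvester--Uhlmann theorem \cite{SU}. They follow from one Fourier series estimate of H\"ahner \cite{Hahner}.

\begin{lemma}\label{lem:SU}
Let $n\ge3$ and $q,q_1,q_2\in L^\infty(\Omega)$.
\begin{enumerate}[label=(\alph*)]
\item If $y\in H^1_0(\Omega)$, $\Delta y=qy$ and $\p_\nu y=0$, then $y=0$.
\item Suppose that for every $h\in C^\infty(\R^n;\R)$ there are $w_1,w_2\in H^1(\Omega)$ with $\Delta w_i=q_iw_i$, $w_i=h$ on $\Sigma$ and $\p_\nu w_1=\p_\nu w_2$. Then $q_1=q_2$, and the Dirichlet problem for $\Delta-q_1$ is uniquely solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the potentials by zero. Let $\xi\in\C^n$ satisfy $\xi\cdot\xi=0$ and $\tau:=|\operatorname{Re}\xi|>0$, so that
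\[
L_\xi:=e^{-\xi\cdot x}\Delta\,e^{\xi\cdot x}=\Delta+2\xi\cdot\nabla.
\]
Rotate the coordinates so that $\operatorname{Re}\xi=\tau e_1$, and let $D=(-R,R)^n\supset\overline\Omega$. The functions $e^{\mathrm il\cdot x}$, $l\in\frac\pi R(\mathbb Z^n+\frac12e_1)$, form an orthogonal basis of $L^2(D)$. The operator $L_\xi$ multiplies them by
\[
p(l)=-|l|^2+2\mathrm i\,\xi\cdot l,\qquad\text{where}\quad|\operatorname{Im}p(l)|=2\tau|l_1|\ge\pi\tau/R.
\]
Dividing Fourier coefficients by $p(l)$ defines a right inverse $E_\xi:L^2(D)\to H^2(D)$ of $L_\xi$ with
\begin{equation}\label{eq:Hahner}
\|E_\xi\|_{L^2(D)\to L^2(D)}\le R/(\pi\tau).
\end{equation}

(a) The zero extension of $y$ solves $\Delta y=qy$ in $\R^n$. So $\omega=e^{-\xi\cdot x}y$ has compact support in $D$ and $L_\xi\omega=q\omega$. Comparing Fourier coefficients gives $\omega=E_\xi(q\omega)$. For large $\tau$, \eqref{eq:Hahner} forces $\omega=0$.

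(b) If $y\in H^1_0(\Omega)$ and $\Delta y=q_iy$, then \eqref{eq:normal} gives
\[
\langle\p_\nu y,h\rangle=\langle\p_\nu y,w_i\rangle=\langle\p_\nu w_i,y\rangle=0
\]
for every smooth $h$. Thus $\p_\nu y=0$, and $y=0$ by (a). By the Fredholm alternative, both Dirichlet problems are well posed in $H^1$. By linearity and density of smooth functions, every complex $H^1$ solution $y_1$ of $\Delta y_1=q_1y_1$ then has the same Cauchy data as some solution $\tilde y$ of $\Delta\tilde y=q_2\tilde y$. So for every $H^1$ solution $y_2$ of $\Delta y_2=q_2y_2$,
\begin{equation}\label{eq:orth}
\int_\Omega(q_1-q_2)y_1y_2\,dx
=\langle\p_\nu y_1,y_2\rangle-\langle\p_\nu y_2,y_1\rangle
=\langle\p_\nu\tilde y,y_2\rangle-\langle\p_\nu y_2,\tilde y\rangle=0.
\end{equation}
Given $\kappa\in\R^n$, use $n\ge3$ to choose orthonormal vectors $e,e'$ orthogonal to $\kappa$. For large $\tau$ put
\[
\xi_{1,2}=\tfrac{\mathrm i}2\kappa\pm\Big(\tau e+\mathrm i\sqrt{\tau^2-|\kappa|^2/4}\;e'\Big).
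\]
Then $\xi_i\cdot\xi_i=0$ and $\xi_1+\xi_2=\mathrm i\kappa$. By \eqref{eq:Hahner}, the equation $\omega_i=E_{\xi_i}(q_i(1+\omega_i))$ has a solution with $\|\omega_i\|_{L^2}=O(1/\tau)$, and $y_i=e^{\xi_i\cdot x}(1+\omega_i)\in H^2(\Omega)$ solves $\Delta y_i=q_iy_i$. Inserting these in \eqref{eq:orth} and letting $\tau\to\infty$, we get $\int_\Omega(q_1-q_2)e^{\mathrm i\kappa\cdot x}dx=0$. Hence $q_1=q_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $a_i$, $u_i^\gamma$ and $J_i$ correspond to $F_i$. For each of $c$ and $\delta$, use the smaller of its two values. Since $\mathcal C_{F_1}=\mathcal C_{F_2}$, Lemma \ref{lem:max} gives
\begin{equation}\label{eq:same}
\p_\nu u_1^\gamma=\p_\nu u_2^\gamma\qquad\text{for all }\gamma\in\mathcal G.
\end{equation}
Let $T\subset(0,c)$ be the set where both $J_1$ and $J_2$ are differentiable. It has full measure, so it is dense. We claim that for all $k\ge1$,
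\begin{equation}\label{eq:jets}
\p_z^ka_1(\cdot,u_1^t)=\p_z^ka_2(\cdot,u_2^t)\quad\text{almost everywhere in $\Omega$, for each }t\in T.
\end{equation}

Fix $t\in T$. For each $h$, apply Lemma \ref{lem:lin} to both equations along a common subsequence. By \eqref{eq:same}, the two limits have the same Cauchy data. Lemma \ref{lem:SU}(b) gives \eqref{eq:jets} for $k=1$. It also shows that \eqref{eq:lin} is the same uniquely solvable problem for $i=1,2$.

Suppose that \eqref{eq:jets} holds for some $k$, and fix $t\in T$. Apply Lemma \ref{lem:lin} with $h=1$ and a sequence $\varepsilon\downarrow0$ such that $t+\varepsilon\in T$. The two limits are the same function $w$, and $w\ge\delta$ by Lemma \ref{lem:min}(b). The left sides of \eqref{eq:chain} agree for $i=1,2$. Dividing their limits by $w$ gives \eqref{eq:jets} for $k+1$. This proves the claim.

Now fix one $t\in T$ and put $\varphi=u_1^t-u_2^t$, which has zero Cauchy data by \eqref{eq:same}. For almost every $x$, the entire function $z\mapsto a_1(x,z+\varphi(x))-a_2(x,z)$ takes the value $\Delta\varphi(x)$ at $z=u_2^t(x)$, and all its derivatives vanish there by \eqref{eq:jets}. Therefore
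\begin{equation}\label{eq:gauge}
a_1(x,z+\varphi(x))-a_2(x,z)=\Delta\varphi(x)\qquad\text{for all }z\in\C.
\end{equation}
At $z=0$ this reads $\Delta\varphi=\frac12F_1(x,\varphi^2)\,\varphi$, so $\varphi=0$ by Lemma \ref{lem:SU}(a). Then \eqref{eq:gauge} becomes $zF_1(x,z^2)=zF_2(x,z^2)$. By continuity, $F_1=F_2$ on $\overline\Omega\times\C$.

It remains to identify the states. By \eqref{eq:harm}, the functions $\phi_i=e^{-v_{0,i}/2}$ are harmonic. Under (D) they have the same trace, so $v_{0,1}=v_{0,2}$. The functions $m_{0,i}e^{v_{0,i}}$ then solve the same Dirichlet problem for \eqref{eq:rho}, so $m_{0,1}=m_{0,2}$. Under (N) we have $\int_\Omega|\nabla\phi_i|^2dx=\langle\p_\nu\phi_i,\phi_i\rangle=0$. Thus each $v_{0,i}$ is constant, and $m_{0,1}=m_{0,2}=1/|\Omega|$.
\end{proof}

\begin{remark}
In the recovery of $F$, the condition $F(x,m_0)=0$ enters only through the case $\inf m_0=0$ of Lemma \ref{lem:barrier}. So for $n\ge3$, the set $\mathcal C_F$ also determines $F$ on $\overline\Omega\times\C$ among all costs in $\mathcal B$ that admit an equilibrium with $\inf_\Omega m>0$.
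\end{remark}

\end{document}
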